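\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\conv}{\operatorname{Conv}}

\title{Subprocess-Constrained Markov Decision Processes\\ with Many Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subprocess-constrained Markov decision process (S-CMDP) bounds the expected discounted cost that remains after each reachable history.
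Gan and Mandal approximate such problems in polynomial time when there is one cost function.
With $d$ cost functions their method takes time exponential in $d$, and they ask for one that scales.
We determine the worst-case complexity of this problem.
For $n$ state--action pairs, discount factor $\gamma$ and any $d$, we compute a finite-memory policy that earns at least the optimal reward and exceeds no cost bound by more than $\delta$, in time $\poly(N)\cdot n^{O(\log(2d)/((1-\gamma)\delta)^2)}$, where $N$ is the input size.
For fixed $\gamma$ and $\delta$, the time becomes polynomial for any $d$ if each state has boundedly many actions and successors.
We also prove that the general bound $N^{O(\log N/((1-\gamma)\delta)^2)}$ is optimal up to the constant in the exponent, for every $\gamma\ge 1/2$ and all small $\delta$.
This lower bound applies to every deterministic algorithm and needs no complexity assumption.
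\end{abstract}

\section{Introduction}

Sequential decision problems often come with requirements that must hold for as long as the system runs.
A constrained Markov decision process (CMDP) \cite{altman} expresses a requirement as a bound on expected discounted cost, but checks the bound only at the initial state.
The \emph{subprocess-constrained MDPs} (S-CMDPs) of Gan and Mandal \cite{ganmandal} check it again after every history that the policy can produce.
Their main theorem concerns one cost function and a fixed discount factor.
It gives a policy that loses at most $\epsilon$ in reward and exceeds the bounds by at most $\delta$, in time polynomial in the input size, $1/\epsilon$ and $1/\delta$.

One cost function is often too few.
A robot in a shared space poses a separate risk to each person near it, and a service provider owes a separate guarantee to each client.
The algorithm of \cite{ganmandal}, value-set iteration, handles $d$ costs by laying a grid on $\R^{d+1}$.
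Its running time is therefore exponential in $d$ even at constant accuracy, and Gan and Mandal leave a scalable method as an open direction.
Ordinary CMDPs have no such difficulty, since each further cost adds one row to a linear program (LP).
We ask how much of this carries over to S-CMDPs.

\subsection{Our Work and Contributions}

Let $N$ be the input size, $n$ the number of state--action pairs, and $H=1/(1-\gamma)$.
\begin{itemize}
\item
We give a {\bf quasi-polynomial algorithm for any number of costs} (Theorem~\ref{thm:main}).
It runs in time $\poly(N)\cdot n^{O(H^2\log(2d)/\delta^2)}$, so the exponent grows with $\log d$ instead of $d$.
It returns an explicit finite-memory policy and loses no reward: $\epsilon=0$.

\item
The same method runs in {\bf polynomial time} in two cases.
The first is fixed $d$, where the time is polynomial in $N$, $H$ and $1/\delta$. This contains the theorem of \cite{ganmandal}.
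The second is arbitrary $d$ with $\gamma$ and $\delta$ fixed and boundedly many actions and successors per state, as in grid navigation.

\item
We prove an {\bf unconditional matching lower bound} (Theorem~\ref{thm:lower}).
For $\gamma\ge1/2$ and small $\delta$, deterministic algorithms need time $N^{\Omega(H^2\log N/\delta^2)}$, with an absolute constant in the exponent.
The same bound holds for the number of memory states of the policy.
\end{itemize}

In this range, the worst-case complexity is thus $N^{\Theta(H^2\log N/\delta^2)}$.
In particular, approximating S-CMDPs with many costs is provably impossible in deterministic polynomial time, even when the discount factor and the accuracy are constants.

\subsection{Related Work}

The case $d=1$ has also been studied as planning with participation constraints \cite{zcc1,zcc2}.
Zhang, Cheng and Conitzer \cite{zcc2} solve it exactly for finite horizons.
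For discounted problems they find an exactly feasible, $\epsilon$-optimal policy in time polynomial in $\log(1/\epsilon)$.
Their algorithm searches along a Pareto curve in the plane, and we do not claim to improve on it when $d=1$.
In higher dimension, the closest work is the value-set iteration of Gan and Majumdar \cite{ganmajumdar} for correlated equilibria, on which \cite{ganmandal} builds.
It is exponential in the number of players, except when only a constant number of players act in each state.
In that case it remembers the last few states and tracks only the players who acted there.
Our policies also remember a short piece of history, but all $d$ constraints may bind at every state.

Our algorithm combines several established ideas.
Promised values serve as a state variable in repeated games \cite{aps}, and occupancy LPs are the standard tool for CMDPs \cite{altman}.
McMahan \cite{mcmahan} rounds budgets while keeping the optimal reward, for a constant number of constraints.
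Small nets for convex hulls come from the sampling argument of Maurey \cite{pisier} and Alth\"ofer \cite{althofer}, which has been used to approximate Nash equilibria \cite{lmm,als}.
We use such a net as the set of promises in one LP that enforces the constraints at all histories at once.

Lower bounds that match sampling algorithms usually assume the Exponential Time Hypothesis \cite{aim,bkw}.
Ours instead uses alternation \cite{cks} and the time hierarchy theorem \cite{hs}, as do the unconditional bounds for pebble games \cite{aik,berkholz}.
The way we check a polynomial along axis-parallel lines is taken from interactive proofs \cite{lfkn,bfl}.
The new ingredient is an argument that conditioning on a history corrects the errors that a $\delta$-feasible policy can introduce.

\section{The Model with Many Costs}
\label{sec:model}

An instance is a tuple $(S,A,s_0,p,r,c,\theta,\gamma)$.
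It has finite state and action sets $S$ and $A$, an initial state $s_0$, transition probabilities $p(s'\mid s,a)$, rewards $r:S\times A\to[-1,1]$, and a discount factor $\gamma\in(0,1)$.
The costs and thresholds are vectors: $c:S\times A\to[-1,1]^d$ and $\theta:S\to\R^d$.
All numbers are rational and listed explicitly.
The input also contains a rational $\delta\in(0,1]$, and $N$ is its total bit length.
We write $n=|S||A|\ge2$ and $H=1/(1-\gamma)$.
Vector inequalities are coordinatewise, $\one$ is the all-ones vector, and $\log$ has base $2$.

A policy $\pi$ maps each history $h=(s_0,a_0,\dots,s_t)$ to an action distribution $\pi(h)$.
A history is \emph{reachable} if it has positive probability under $\pi$.
Its onward cost is
\[
V_c^\pi(h)=\E_\pi\Big[\sum_{t'\ge t}\gamma^{t'-t}c(s_{t'},a_{t'})\,\Big|\,h\Big]\in[-H,H]^d,
\]
and its onward reward $V_r^\pi(h)$ is defined in the same way.
We use the approximation notion of \cite{ganmandal} in every coordinate.

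\begin{definition}[$(\epsilon,\delta)$-optimal policy]
A policy $\pi$ is \emph{$\delta$-feasible} if $V_c^\pi(h)\le\theta(s_t)+\delta\one$ for every reachable $h=(s_0,\dots,s_t)$, and \emph{feasible} if it is $0$-feasible.
It is \emph{$(\epsilon,\delta)$-optimal} if it is $\delta$-feasible and $V_r^\pi(s_0)\ge V_r^{\pi'}(s_0)-\epsilon$ for every feasible $\pi'$.
\end{definition}

A \emph{controller} has a finite set of memory states and an initial distribution over them.
It draws each action from a distribution determined by the current state and memory state.
It then draws its next memory state from a distribution determined by these, the action and the next state.
We identify a controller with the policy that maps $h$ to the conditional law of its next action given $h$.
The two generate the same law of states and actions.

\section{Why Not Polynomial Time?}
\label{sec:lower}

With one cost, allowing history dependence makes approximation tractable \cite{ganmandal}.
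With many costs it does not, and the obstacle can be measured precisely.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property.
Fix rational $\gamma\in[1/2,1)$ and $\delta\in(0,1]$ such that $\rho:=(1-\gamma)\delta\le2^{-27}$.
Consider the instances with these parameters that have a feasible policy.
\begin{itemize}
\item[(i)] No deterministic Turing machine computes the first action distribution $\pi(s_0)$ of a $(1/2,\delta)$-optimal policy in time $O(N^{c_0\log N/\rho^2})$.
\item[(ii)] There are arbitrarily large instances on which every $(1/2,\delta)$-optimal controller has at least $N^{c_0\log N/\rho^2}$ memory states.
\end{itemize}
\end{theorem}

Passing to a polynomially equivalent machine model changes only $c_0$.
The proof, like all proofs in this paper, is in the appendix. It has two main ideas.

\paragraph{Storing a Tape in the Policy}
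A state of the MDP holds only $O(\log N)$ bits, but a policy's plan for the next few steps can hold many more.
We encode the tape of an alternating Turing machine as a low-degree polynomial on a three-dimensional grid, and repeatedly ask the policy for its restriction to a random line.
There are about $\log N/\rho^2$ lines, and each answer has about $\log N$ bits.
The cost functions compare the distribution of one answer with that of the next, and the thresholds force the two to be close.
The policy must therefore carry about $(\log N)^2/\rho^2$ bits from one round to the next.

\paragraph{Correcting Errors by Conditioning}
Closeness alone is not enough.
A $\delta$-feasible policy could change its answers slightly in each round and soon replace the whole tape.
We therefore design the transitions so that a wrong answer is very likely to be followed by another wrong answer.
The costs keep the overall probability of a wrong answer almost unchanged between rounds, so a wrong answer can only rarely follow a right one.
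Hence conditioning on a right answer \emph{reduces} the error.
Because the constraints hold after every reachable history, the proof may condition in every round, and it can follow a correct simulation for exponentially many steps.

\medskip
The next two sections give an algorithm that meets this bound.

\section{Enabling Many Costs: A Net in Place of the Grid}
\label{sec:nets}

Value-set iteration summarizes the past by a target vector for the future.
Its grid covers the whole cube of possible targets, but onward costs occupy only a small part of that cube.
Each one is $H$ times a convex combination of the $n$ vectors $c(s,a)$.
It suffices to cover these.

\begin{definition}[$\xi$-net]
A finite set $\calN\subseteq\mathbb{Q}^d$ is a \emph{$\xi$-net} if, for every policy $\pi$ and reachable history $h$, some $y\in\calN$ has $\|V_c^\pi(h)-y\|_\infty\le\xi$.
\end{definition}

Let $K\ge2$ be an upper bound, over all states $s$, on the number of pairs $(a,s')$ with $p(s'\mid s,a)>0$.

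\begin{lemma}
\label{lem:nets}
For rational $\xi\in(0,1]$, there are $\xi$-nets of size at most
\begin{itemize}
\item[(a)] $n^{O(H^2\log(2d)/\xi^2)}$;
\item[(b)] $(2H/\xi+1)^d$;
\item[(c)] $|S|\cdot(2d)^{O(\log K)}$, when $\gamma$ and $\xi$ are fixed.
\end{itemize}
Each can be listed in time polynomial in its size bound, $N$ and the bit length of $\xi$.
\end{lemma}

We call the points of the net \emph{promises}.
They have no reward coordinate: reward will be optimized exactly, which is why $\epsilon$ disappears.

\section{A Single Linear Program}
\label{sec:lp}

Rounding to the net at every step lets the errors add up to order $H\xi$.
We would then need $\xi\approx\delta/H$, and the exponent would contain $H^4$.
To reach $H^2$, we round only once in each \emph{block} of $L$ steps and remember the history within the block.

\subsection{Occupancies and Promises}

Fix a $\xi$-net $\calN$ and an integer $L\ge1$.
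A \emph{segment} $g$ is a history that starts at an arbitrary state and contains $|g|\le L$ actions.
Its last state is $s_g$, and $gas'$ is its extension by action $a$ and state $s'$.
A \emph{node} is a pair $(y,g)$, where $y\in\calN$ is the promise made at the start of the block.
The node is \emph{inner} if $|g|<L$ and a \emph{leaf} if $|g|=L$.
Inner nodes with $|g|=0$ are \emph{roots}, written $(y,s)$.

\paragraph{Flow}
The LP has the following nonnegative variables.
The variable $\alpha(y)$ is the probability of the first promise, and $x(y,g)$ is the discounted occupancy of a node.
An inner node splits its occupancy into parts $x(y,g,a)$ according to the action.
A leaf splits it into parts $z(y,g,y')$ according to the next promise.
We require $\sum_y\alpha(y)=1$ and
\begin{align}
x(y,g)&=\textstyle\sum_a x(y,g,a),\qquad x(y,gas')=\gamma\,p(s'\mid s_g,a)\,x(y,g,a)
&&\text{(inner nodes)},\label{eq:inner}\\
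x(y,g)&=\textstyle\sum_{y'}z(y,g,y')
&&\text{(leaves)},\label{eq:leaf}\\
x(y,s)&=\textstyle\alpha(y)\,\mathbb{I}[s=s_0]+\sum_{\text{leaves }(y',g):\,s_g=s}z(y',g,y)
&&\text{(roots)}.\label{eq:root}
\end{align}

\paragraph{Costs}
A free variable $w(y,g)\in\R^d$ records the cost until the end of the block plus the discounted next promise, weighted by the node's occupancy:
\begin{equation}
\label{eq:w}
w(y,g)=
\begin{cases}
\sum_a\big(x(y,g,a)\,c(s_g,a)+\sum_{s'}w(y,gas')\big)&\text{at inner nodes},\\[1mm]
\sum_{y'}z(y,g,y')\,y'&\text{at leaves}.
\end{cases}
\end{equation}
Thresholds must be respected and promises kept, up to the rounding error:
\begin{align}
w(y,g)&\le x(y,g)\,\big(\theta(s_g)+\xi\one\big)&&\text{(inner nodes)},\label{eq:threshold}\\
w(y,s)&\le x(y,s)\,\big(y+2\xi\one\big)&&\text{(roots)}.\label{eq:promise}
\end{align}
The objective is to maximize $\sum x(y,g,a)\,r(s_g,a)$, summed over inner nodes and actions.
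We call this program $\mathrm{LP}(\calN,\xi,L)$.
Constraints \eqref{eq:threshold} and \eqref{eq:promise} are homogeneous, so they remain valid when many histories are merged into one node.
This is the reason no reward is lost.

\begin{lemma}
\label{lem:complete}
For every feasible policy $\pi$, $\mathrm{LP}(\calN,\xi,L)$ has a solution with objective value $V_r^\pi(s_0)$.
\end{lemma}

\subsection{From a Solution to a Policy}

A solution defines a controller whose memory states are the inner nodes with $x(y,g)>0$.
It starts at $(y,s_0)$ with probability $\alpha(y)$.
At $(y,g)$ it plays $a$ with probability $x(y,g,a)/x(y,g)$, observes $s'$, and moves to $(y,gas')$.
On reaching a leaf $(y,g)$, it immediately moves to the root $(y',s_g)$ with probability $z(y,g,y')/x(y,g)$.

\begin{lemma}
\label{lem:sound}
This controller is well defined and $3\xi/(1-\gamma^L)$-feasible.
Its expected discounted reward equals the objective value of the solution.
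\end{lemma}

\subsection{Computation and Tractability}

The algorithm lists a net, solves the LP, and returns the controller.
The three nets of Lemma~\ref{lem:nets} give our main result.

\begin{theorem}
\label{thm:main}
Given an S-CMDP with $d$ costs and $\delta\in(0,1]$, one can deterministically either certify that no feasible policy exists or compute a $(0,\delta)$-optimal controller, within any of the following time bounds:
\begin{itemize}
\item[(a)] $\poly(N)\cdot n^{O(H^2\log(2d)/\delta^2)}$;
\item[(b)] $\poly(N)\cdot(2H/\delta)^{O(d)}$;
\item[(c)] $\poly(N)\cdot(2d)^{O(\log K)}$, when $\gamma$ and $\delta$ are fixed.
\end{itemize}
The hidden constants are absolute in (a) and (b), and depend on $\gamma$ and $\delta$ in (c).
For any history $h$, the action distribution $\pi(h)$ of the controller can be computed in time polynomial in the same bound and the length of $h$.
\end{theorem}

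Since $n,d\le N$ and $H/\delta=1/\rho$, bound (a) is $N^{O(\log N/\rho^2)}$.
It also bounds the number of memory states, so it matches both parts of Theorem~\ref{thm:lower}.

\section{Conclusion}

We removed the exponential dependence on the number of costs from the approximation of S-CMDPs, and showed that the resulting quasi-polynomial bound is optimal.
The results are asymptotic: the LP is large, and we have not optimized the constants in the lower bound.

Two questions remain.
Our time lower bound concerns deterministic algorithms, and the same reduction gives only a conditional bound for randomized ones.
Also, the hard instances need states with many actions, and it would be useful to know which structural assumptions other than bounded branching restore polynomial time.

\begin{thebibliography}{99}
\bibitem{aim} S.~Aaronson, R.~Impagliazzo and D.~Moshkovitz. AM with multiple Merlins. \emph{CCC}, 2014.
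\bibitem{aps} D.~Abreu, D.~Pearce and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.
\bibitem{aik} A.~Adachi, S.~Iwata and T.~Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. \emph{J. ACM} 31, 1984.
\bibitem{als} N.~Alon, T.~Lee and A.~Shraibman. The cover number of a matrix and its algorithmic applications. \emph{APPROX/RANDOM}, 2014.
\bibitem{althofer} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.} 199, 1994.
\bibitem{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall/CRC, 1999.
\bibitem{bfl} L.~Babai, L.~Fortnow and C.~Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Comput. Complexity} 1, 1991.
\bibitem{berger} B.~Berger. The fourth moment method. \emph{SIAM J. Comput.} 26, 1997.
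\bibitem{berkholz} C.~Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. \emph{Log. Methods Comput. Sci.} 9, 2013.
\bibitem{bkw} M.~Braverman, Y.~K. Ko and O.~Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. \emph{SODA}, 2015.
\bibitem{cks} A.~Chandra, D.~Kozen and L.~Stockmeyer. Alternation. \emph{J. ACM} 28, 1981.
\bibitem{ganmajumdar} J.~Gan and R.~Majumdar. Value-set iteration: computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186, 2025.
\bibitem{ganmandal} J.~Gan and D.~Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
\bibitem{hs} J.~Hartmanis and R.~Stearns. On the computational complexity of algorithms. \emph{Trans. AMS} 117, 1965.
\bibitem{lmm} R.~Lipton, E.~Markakis and A.~Mehta. Playing large games using simple strategies. \emph{EC}, 2003.
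\bibitem{lfkn} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM} 39, 1992.
\bibitem{mcmahan} J.~McMahan. Polynomial-time approximability of constrained reinforcement learning. \emph{ICML}, 2025.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{zcc1} H.~Zhang, Y.~Cheng and V.~Conitzer. Planning with participation constraints. \emph{AAAI}, 2022.
\bibitem{zcc2} H.~Zhang, Y.~Cheng and V.~Conitzer. Efficient algorithms for planning with participation constraints. \emph{EC}, 2022. arXiv:2205.07767.
\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Proofs in Section~\ref{sec:lower}}

This subsection proves Theorem~\ref{thm:lower}.

\paragraph{The Machine}
We use two published results.
By the time hierarchy theorem \cite{hs}, some language $\calL$ can be decided in deterministic time $O(2^{3M})$ on inputs of length $M$, but not in time $O(2^M)$.
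By \cite{cks}, every language decidable in deterministic time $2^{O(M)}$ is decided by an alternating Turing machine in space $O(M)$.

Fix such a machine for $\calL$, in the following standard normal form.
It has one binary tape of $\kappa M$ cells, where $\kappa$ is a constant, and the head stays in place if it would leave the tape.
The initial configuration is computable from the input in polynomial time, and every computation path from it halts.
Each control state is existential, universal, accepting or rejecting.
A configuration $C$ has successors $C_0$ and $C_1$, and we set $C_0=C_1=C$ if $C$ is accepting or rejecting.
A configuration is \emph{winning} if it is accepting, or existential with a winning successor, or universal with two winning successors.
The input is in $\calL$ exactly when the initial configuration is winning.

\paragraph{Encoding the Tape}
Set
\[
\mu=\lfloor 2^{-54}\rho^{-2}\rfloor\ge1,\qquad
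\ell=\lceil(\kappa\mu M)^{1/4}\rceil,\qquad
b=\lceil\ell/\mu\rceil,
\]
and let $F$ be the field with $2^b$ elements.
We assume throughout that $M$ is large in terms of $\gamma$ and $\delta$.
In particular, $\ell\ge\max\{2,\mu\}$ and $|F|\ge40\ell$.
Choose $E_0\subset E\subseteq F$ with $|E_0|=\ell$ and $|E|=40\ell$.

Since $\ell^3b\ge\kappa M$, we can pad the tape with zeros and split it into \emph{words} of $b$ bits, one for each point of $E_0^3$.
For a configuration $C$, let $P^C$ be the unique polynomial over $F$ in three variables, of degree less than $\ell$ in each, whose values on $E_0^3$ are these words.
For $u\in E_0^3$, let $\Lambda^u$ be the polynomial of the same kind that is $1$ at $u$ and $0$ on the rest of $E_0^3$.
Changing the word at $u$ from $v$ to $v'$ adds $(v'-v)\Lambda^u$ to $P^C$.

Let $\Sigma$ be the set of univariate polynomials over $F$ of degree less than $\ell$, so $|\Sigma|=2^{b\ell}$.
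Let $J=E^2$, and write $P_j=P(j_1,j_2,\cdot)\in\Sigma$ for $j\in J$.
A \emph{report} is a pair $(j,q)\in J\times\Sigma$.
It is \emph{right} for $P$ if $q=P_j$, and \emph{wrong} otherwise.

\paragraph{Tests}
There are too many polynomials to give each its own cost function.
The next claim shows that a much smaller family controls all of them.

\begin{claim}
\label{clm:tests}
There is a family $\calT$ of at most $2^{\lceil|J|/\mu\rceil}(2|J||\Sigma|)^4$ functions $J\times\Sigma\to\{-1,1\}$, closed under negation and constructible in time polynomial in this bound, with the following property.
For all random reports $R,R'$ and every $P$,
\[
\big|\Prob[R\text{ wrong for }P]-\Prob[R'\text{ wrong for }P]\big|
\le\sqrt{3\mu}\,\max_{f\in\calT}\big(\E f(R)-\E f(R')\big).
\]
\end{claim}

\begin{proof}
Partition $J$ into $G=\lceil|J|/\mu\rceil$ groups $J_1,\dots,J_G$ of size at most $\mu$.
Embed $J\times\Sigma$ in a field of characteristic two with at most $2|J||\Sigma|$ elements.
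Each polynomial of degree at most $3$ over that field defines a function $\phi:J\times\Sigma\to\{-1,1\}$, given by the first bit of its value.
For a uniformly random polynomial, the values of $\phi$ are unbiased and $4$-wise independent.
For each such $\phi$ and each $\sigma\in\{-1,1\}^G$, put into $\calT$ the function that equals $\sigma_i\phi$ on $J_i\times\Sigma$.

Let $\nu$ be the law of $R$ minus the law of $R'$, and let $\nu_i$ be its restriction to $J_i\times\Sigma$.
Put $Z_i=\langle\phi,\nu_i\rangle$ for random $\phi$.
Then $\E Z_i^2=\|\nu_i\|_2^2$ and $\E Z_i^4\le3\|\nu_i\|_2^4$.
H\"older's inequality gives $\E Z_i^2\le(\E|Z_i|)^{2/3}(\E Z_i^4)^{1/3}$, and hence $\E|Z_i|\ge\|\nu_i\|_2/\sqrt3$; this is the fourth moment method \cite{berger}.
By Cauchy--Schwarz within each group, the left side of the claim is
\[
\Big|\sum_{j\in J}\nu(j,P_j)\Big|
\le\sqrt\mu\sum_i\|\nu_i\|_2
\le\sqrt{3\mu}\;\E_\phi\sum_i|Z_i|
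\le\sqrt{3\mu}\,\max_{\phi,\sigma}\sum_i\sigma_iZ_i .
\]
The last maximum is $\max_{f\in\calT}\langle f,\nu\rangle$.
\end{proof}

\paragraph{The Instance}
At $s_0$, one action \emph{plays} and earns reward $1$.
All other actions \emph{quit} to an absorbing state.
There are no other rewards.

After playing, the process consists of \emph{moves}, each lasting $T=\lceil H\rceil$ time steps.
The action chosen at the first step of a move is stored in the state, and the actions at its other steps have no effect.
The cost of the move is charged at each of its $T$ steps, and its random outcome is drawn at the last transition.
Let $\beta=\gamma^T$.
Since $H\ge2$, we have $1/4\le\gamma^H\le1/e$, and so
\[
1/8\le\beta\le1/2 .
\]
At the start of a move, the onward cost is $(1-\beta)H$ times the expected $\beta$-discounted sum of the costs of the remaining moves.

The moves form cycles of seven, numbered $0,\dots,6$, which repeat forever.
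A cycle simulates one machine step.
The state records a control state and a head position, the time within the cycle, the effective choices and random outcomes of the current cycle, and whether this is the first cycle.
It does not record the tape.
The first cycle starts with the initial control state and head position.
\begin{itemize}
\item
\emph{Move $0$.}
Let $u\in E_0^3$ be the point whose word contains the head.
The policy names $v\in F$ and a bit $e$.
If the control state is universal, $e$ is replaced by a fair coin.
Taking $v$ as the current word, branch $e$ of the machine determines a new word $v'$, and the control state and head position for the next cycle.
The current \emph{assertion} is set to $(u,v)$.

\item
\emph{Moves $1$--$3$ and $4$--$6$.}
These form two \emph{sweeps}.
Let $(\tau,\omega)\in E^3\times F$ be the current assertion.
In the $i$th move of a sweep, $i=1,2,3$, the policy must name some $q\in\Sigma$ with $q(\tau_i)=\omega$.
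The coordinate $\tau_i$ is then redrawn uniformly from $E$, and $\omega$ becomes the value of $q$ at the new $\tau_i$.
The report of the sweep is $((\tau_1,\tau_2),q)$, taken from its third move.
\end{itemize}
An assertion is \emph{true} for $P$ if $P(\tau)=\omega$.
The \emph{truthful} choices for $P$ are $v=P(u)$ in move $0$ and, in a sweep, the restriction of $P$ to the line through $\tau$ in direction $i$.
They are allowed as long as the assertion is true, and they keep it true.
In the first cycle we allow only truthful choices for the initial configuration, with either value of $e$.
We use $\Sigma$ as a common action set, encode the pairs $(v,e)$ in it, and treat a disallowed action as a fixed allowed one.

Let $R_1$ and $R_2$ be the two reports of a cycle, and let $R_3$ be the first report of the next cycle.
If $R_2=(j,q)$, define the updated report $R_2^+=(j,\,q+(v'-v)\Lambda^u_j)$.
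There are two cost coordinates, $(1,f)$ and $(2,f)$, for each $f\in\calT$.
The only nonzero costs are the following, and all lie in $[-1,1]$.
\begin{center}
\begin{tabular}{c|cc}
 & move $3$ & move $6$\\ \hline
coordinate $(1,f)$ & $\beta^3f(R_1)$ & $-f(R_2)$\\
coordinate $(2,f)$ & $-f(R_1)$ & $\beta^4f(R_2^+)$
\end{tabular}
\end{center}
The coordinates $(1,f)$ have threshold $0$ at the start of move $1$, and the coordinates $(2,f)$ have threshold $0$ at the start of move $4$.
At the start of a cycle with a rejecting control state, all thresholds are $-H-2$, so a $\delta$-feasible policy never gets there.
Every other threshold is $H$ and holds automatically.
In particular, quitting is always feasible.

Write $V_{i,f}$ for coordinate $(i,f)$ of $V_c^\pi$.
Let $h'$ be the random history seven moves after $h$.
If a reachable history $h$ ends at the start of move $1$, then
\begin{equation}
\label{eq:pin1}
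V_{1,f}(h)=(1-\beta)H\beta^5\,\E[f(R_1)-f(R_2)\mid h]+\beta^7\,\E[V_{1,f}(h')\mid h].
\end{equation}
If it ends at the start of move $4$, then
\begin{equation}
\label{eq:pin2}
V_{2,f}(h)=(1-\beta)H\beta^6\,\E[f(R_2^+)-f(R_3)\mid h]+\beta^7\,\E[V_{2,f}(h')\mid h].
\end{equation}

\paragraph{Size}
The instance has $2^{O(b\ell)}\poly(M,T)$ states, $2^{b\ell}$ actions and $2|\calT|$ costs.
Each number in it has $O(\log\ell)$ bits, apart from a term that depends only on $\gamma$ and $\delta$.
Both $b\ell$ and $|J|/\mu$ are $O(\ell^2/\mu)=O(\sqrt{M/\mu})$.
Hence there is an absolute constant $c_1$ such that, for all large $M$,
\begin{equation}
\label{eq:size}
\log N\le c_1\sqrt{M/\mu}.
\end{equation}
The instance can be written down in time $2^{O(\sqrt M)}$.

\paragraph{Proof of Completeness}
Suppose the initial configuration is winning.
Consider the policy that plays, makes the truthful choices for the current configuration, and picks a winning successor at existential configurations.
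It stays in winning configurations, so it never meets a rejecting control state.

Suppose a cycle takes $C$ to $C_e$.
The first two moves of each sweep draw $j$ uniformly from $J$.
Given the history at the start of move $1$, both $R_1$ and $R_2$ are therefore distributed as $(j,P^C_j)$ with $j$ uniform.
Given the history at the start of move $4$, both $R_2^+$ and $R_3$ are distributed as $(j,P^{C_e}_j)$.
So the first terms on the right of \eqref{eq:pin1} and \eqref{eq:pin2} always vanish.
Onward costs are bounded, so iterating these equations shows that their left sides are zero.
The policy is feasible and earns reward $1$.

\paragraph{Proof of Soundness}
Let $\pi$ be any $\delta$-feasible policy that plays with positive probability.
We first record the effect of the costs.
Since $\calT$ is closed under negation and $V_{i,-f}=-V_{i,f}$, we have $|V_{i,f}|\le\delta$ at every reachable history where the threshold of $(i,f)$ is $0$.
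By \eqref{eq:pin1} and \eqref{eq:pin2}, the expected differences of test values in those equations are at most
\[
\frac{2\delta}{(1-\beta)H\beta^6}\le2^{20}\rho
\]
in absolute value.
Also, $\sqrt{3\mu}\cdot2^{20}\rho\le\sqrt3/128<1/40$.
Claim~\ref{clm:tests} now gives, for every $P$ and every reachable $h$,
\begin{align}
\Prob[R_2\text{ wrong for }P\mid h]&\le\Prob[R_1\text{ wrong for }P\mid h]+\tfrac1{40}
&&\text{at the start of move }1,\label{eq:keep1}\\
\Prob[R_3\text{ wrong for }P\mid h]&\le\Prob[R_2^+\text{ wrong for }P\mid h]+\tfrac1{40}
&&\text{at the start of move }4.\label{eq:keep2}
\end{align}

Next we record the effect of the transitions.
If the current assertion is false for $P$, every allowed $q$ differs from the truthful one.
If $q$ differs from the truthful one, the two agree at fewer than $\ell$ points, so the next assertion is false with probability at least $1-1/40$.
This holds conditional on the whole past, because the coordinate is redrawn after $q$ is chosen.
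Applying it two and three times gives:
\begin{itemize}
\item[(S1)] Given any history at the start of move $1$ with $v\ne P(u)$, the report $R_1$ is wrong for $P$ with probability at least $38/40$.
\item[(S2)] Given any history and action in move $3$ that make $R_1$ wrong for $P$, the report $R_2$ is wrong for $P$ with probability at least $37/40$.
\end{itemize}

Call a reachable history $h$ at the start of a cycle \emph{faithful to $C$} if its control state and head position are those of $C$ and
\[
\Prob[R_1\text{ wrong for }P^C\mid h]\le1/10 .
\]
The first cycle allows only truthful choices, so the history at its start is faithful to the initial configuration.

\begin{claim}
\label{clm:faithful}
If $h$ is faithful to $C$, then for some $e\in\{0,1\}$ there is an extension of $h$ by one cycle that is faithful to $C_e$.
If $C$ is universal, such an extension exists for both values of $e$.
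\end{claim}

\begin{proof}
Let $P=P^C$. ``Right'' and ``wrong'' refer to $P$ unless stated otherwise.

By (S1), $\Prob[v\ne P(u)\mid h]\le\frac1{10}\cdot\frac{40}{38}<\frac15$.
Conditional on $h$ and $v=P(u)$, the report $R_1$ is therefore wrong with probability at most $1/8$.
If $C$ is universal, the coin is independent of $v$, so conditioning also on a prescribed outcome $e$ raises this bound to at most $1/4$.
By averaging, there is a reachable extension $h_1$ at the start of move $1$ that has $v=P(u)$, has the prescribed $e$ if $C$ is universal, and satisfies
\[
\eta:=\Prob[R_1\text{ wrong}\mid h_1]\le1/4 .
\]
Because $v$ is the true word, the next control state and head position are those of $C_e$, and $P^{C_e}=P+(v'-v)\Lambda^u$.

By \eqref{eq:keep1}, $\Prob[R_2\text{ wrong}\mid h_1]\le\eta+1/40$.
By (S2), $\Prob[R_1\text{ and }R_2\text{ wrong}\mid h_1]\ge37\eta/40$.
Subtracting and dividing by $1-\eta$ gives
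\[
\Prob[R_2\text{ wrong}\mid h_1,\ R_1\text{ right}]
\le\frac{3\eta/40+1/40}{1-\eta}\le\frac7{120}.
\]
So some reachable extension $h_2$ of $h_1$ at the start of move $4$ has $\Prob[R_2\text{ wrong}\mid h_2]\le7/120$.

Given $h_2$, the report $R_2^+$ is wrong for $P^{C_e}$ exactly when $R_2$ is wrong for $P$.
By \eqref{eq:keep2},
\[
\Prob[R_3\text{ wrong for }P^{C_e}\mid h_2]\le\frac7{120}+\frac1{40}=\frac1{12}<\frac1{10}.
\]
Averaging once more gives a reachable extension of $h_2$ at the start of the next cycle that is faithful to $C_e$.
\end{proof}

Now suppose the initial configuration is not winning.
A non-winning existential configuration has only non-winning successors, and a non-winning universal configuration has at least one.
By Claim~\ref{clm:faithful}, we can follow a computation path of non-winning configurations while keeping a faithful history.
The path halts, so it reaches a rejecting configuration.
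The corresponding reachable history violates the thresholds by more than $\delta$, a contradiction.
Hence, in this case, every $\delta$-feasible policy quits with probability $1$.

\paragraph{The Time Bound}
By completeness and soundness, a $(1/2,\delta)$-optimal policy plays with probability at least $1/2$ if the input is in $\calL$, and with probability $0$ otherwise.
Thus $\pi(s_0)$ decides $\calL$.
Take $c_0=2^{-56}/c_1^2$.
Since $\mu\ge2^{-55}\rho^{-2}$, inequality \eqref{eq:size} gives
\begin{equation}
\label{eq:final}
N^{c_0\log N/\rho^2}\le2^{c_0c_1^2M/(\mu\rho^2)}\le2^{M/2}.
\end{equation}
An algorithm as in part (i) would therefore decide $\calL$ in time $O(2^M)$, contrary to the choice of $\calL$.

\paragraph{The Memory Bound}
Apply the same construction to a second fixed machine, which uses universal states to write an arbitrary string of $M$ bits and then accepts.
We may take $c_1$ large enough for both machines.
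By completeness, every $(1/2,\delta)$-optimal controller plays with positive probability.
By Claim~\ref{clm:faithful}, there are configurations with $2^M$ distinct tapes that each have a faithful history.

Given a history, the future of the controller is a mixture of its futures from the possible memory states.
So for each of these $2^M$ polynomials $P$, there is a pair of a state and a memory state from which $R_1$ is right for $P$ with probability at least $9/10$.

No pair can serve two distinct polynomials $P$ and $P'$.
Otherwise $R_1$ would be right for both with probability at least $4/5$, and its index $j$ is uniform on $J$.
But some coefficient of $P-P'$, viewed as a polynomial in the third variable, is a nonzero bivariate polynomial of degree less than $\ell$ in each variable.
It vanishes on at most a $2/40$ fraction of $J$, so $P_j=P'_j$ on at most that fraction.
The controller therefore has at least $2^M/|S|\ge2^{M/2}$ memory states, and \eqref{eq:final} proves part (ii).
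\qed

\subsection{Proofs in Section~\ref{sec:nets}}

\begin{proof}[Proof of Lemma~\ref{lem:nets}]
Let $X\subseteq[-1,1]^d$ be finite, let $v\in\conv(X)$, and set $k=\lceil2H^2\lceil\log(2d)\rceil/\xi^2\rceil$.
Draw $v_1,\dots,v_k$ independently from a distribution on $X$ with mean $v$.
Hoeffding's inequality and a union bound give
\[
\Prob\Big[\Big\|\frac Hk\sum_iv_i-Hv\Big\|_\infty>\xi\Big]\le2d\exp\Big(-\frac{k\xi^2}{2H^2}\Big)<1 .
\]
So the at most $|X|^k$ vectors $\frac Hk\sum_iv_i$ with $v_i\in X$ cover $H\cdot\conv(X)$ to accuracy $\xi$.
They can be listed by enumerating all $k$-tuples.

For (a), take $X=\{c(s,a):s\in S,\ a\in A\}$. Every onward cost lies in $H\cdot\conv(X)$.

For (b), take $\xi\mathbb{Z}^d\cap[-H,H]^d$ and round each coordinate toward zero.

For (c), choose a constant $D\ge1$ with $2H\gamma^D\le\xi/2$.
Let $X_s$ be the set of cost vectors that can occur in the first $D$ steps from $s$.
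At most $K^t$ states can be reached in exactly $t$ steps, and $|A|\le K$, so $|X_s|\le2K^D$.
An onward cost from $s$ has the form $H((1-\gamma^D)v+\gamma^Dv')$ with $v\in\conv(X_s)$ and $v'\in[-1,1]^d$.
It is therefore within $\xi/2$ of $Hv$.
Cover each $H\cdot\conv(X_s)$ to accuracy $\xi/2$ as above, and take the union over $s$.
Here $k=O(\log(2d))$, so the size is at most $|S|(2K^D)^k=|S|(2d)^{O(\log K)}$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:lp}}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Run $\pi$, and let $h_t$ be the random history at time $t$.
For $i\ge0$, let $y_i$ be a point of $\calN$ nearest to $V_c^\pi(h_{iL})$ in the maximum norm, with ties broken by a fixed rule.
Let $I_i(y,g)$ be the indicator that $y_i=y$ and the trajectory from time $iL$ begins with $g$.
This indicator is a function of $h_{iL+|g|}$.
For $0\le m\le L$, put
\[
W_{i,m}=\sum_{t=m}^{L-1}\gamma^{t-m}c(s_{iL+t},a_{iL+t})+\gamma^{L-m}y_{i+1}.
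\]
Let $\alpha$ be the point mass at $y_0$, and define
\[
x(y,g)=\sum_{i\ge0}\gamma^{iL+|g|}\,\E\big[I_i(y,g)\big],\qquad
w(y,g)=\sum_{i\ge0}\gamma^{iL+|g|}\,\E\big[I_i(y,g)\,W_{i,|g|}\big].
\]
Define $x(y,g,a)$ and $z(y,g,y')$ like $x(y,g)$, with the additional conditions $a_{iL+|g|}=a$ and $y_{i+1}=y'$, respectively.

The flow equations \eqref{eq:inner}--\eqref{eq:root} follow from the law of total probability, and the objective value is $V_r^\pi(s_0)$.
Equation \eqref{eq:w} follows from $W_{i,L}=y_{i+1}$ and $W_{i,m}=c(s_{iL+m},a_{iL+m})+\gamma W_{i,m+1}$.
Since $y_{i+1}$ is within $\xi$ of $V_c^\pi(h_{(i+1)L})$,
\[
\E[W_{i,m}\mid h_{iL+m}]\le V_c^\pi(h_{iL+m})+\xi\one .
\]
By feasibility, the right side is at most $\theta(s_{iL+m})+\xi\one$.
For $m=0$, it is also at most $y_i+2\xi\one$.
Multiply these bounds by $\gamma^{iL+m}I_i(y,g)$ with $m=|g|$, take expectations, and sum over $i$.
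This gives \eqref{eq:threshold} and \eqref{eq:promise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Call a node \emph{active} if $x(y,g)>0$.
By \eqref{eq:inner}--\eqref{eq:root}, the controller starts at an active node, uses valid distributions, and visits only active nodes.
At an inactive node, all variables of the node and of its descendants in the block are zero, including $w$.

\emph{Reward.}
Let $Q$ be the stochastic matrix that describes how the controller moves from one active root to the next.
By \eqref{eq:inner}, if $(y,s)$ is an active root and $g$ starts at $s$, then $x(y,g)$ equals $\gamma^{|g|}x(y,s)$ times the probability of moving from $(y,s)$ to $(y,g)$ within a block.
By \eqref{eq:leaf} and \eqref{eq:root}, the vector $\bar x$ of occupancies of active roots then satisfies
\[
\bar x=\bar\alpha+\gamma^LQ^\top\bar x,
\]
where $\bar\alpha$ is the initial distribution on roots.
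The controller's expected discounted visit counts satisfy the same equation, and it has a unique solution because $\gamma^L<1$.
So $x(y,g,a)$ is the expected discounted number of times that the controller plays $a$ at $(y,g)$.
Its reward therefore equals the objective value.

\emph{Costs.}
Let $U(y,g)$ be the controller's true onward cost from an active inner node.
Let $\lambda\ge0$ be the least number such that $U(y,s)\le y+\lambda\one$ at all active roots.
By \eqref{eq:w} and backward induction on $|g|$, the vector $w(y,g)/x(y,g)$ is the expected discounted cost from $(y,g)$ to the end of the block, plus $\gamma^{L-|g|}$ times the expected next promise.
Hence
\begin{equation}
\label{eq:U}
U(y,g)\le\frac{w(y,g)}{x(y,g)}+\gamma^{L-|g|}\lambda\one .
\end{equation}
At the roots, \eqref{eq:U} and \eqref{eq:promise} give $\lambda\le2\xi+\gamma^L\lambda$, so $\lambda\le2\xi/(1-\gamma^L)$.
At any active inner node, \eqref{eq:U} and \eqref{eq:threshold} then give
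\[
U(y,g)\le\theta(s_g)+(\xi+\lambda)\one\le\theta(s_g)+\frac{3\xi}{1-\gamma^L}\one .
\]
Finally, for a reachable history $h$, the vector $V_c^\pi(h)$ is the average of $U(y,g)$ under the conditional law of the memory state given $h$.
For all these memory states, $s_g$ is the last state of $h$.
The same bound therefore holds for $V_c^\pi(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a) and (c), take $L=\lceil H\rceil$ and $\xi=\delta/5$.
Then $\gamma^L\le1/e<2/5$, so $3\xi/(1-\gamma^L)\le\delta$.
For (b), take $L=1$ and $\xi=(1-\gamma)\delta/3$, so that the same inequality holds.
In each case, use the corresponding net from Lemma~\ref{lem:nets}.

If $\mathrm{LP}(\calN,\xi,L)$ is infeasible, then no feasible policy exists, by Lemma~\ref{lem:complete}.
Otherwise its objective is at most $H$ by Lemma~\ref{lem:sound}, so it has an optimal solution.
The controller of that solution is $\delta$-feasible by Lemma~\ref{lem:sound}.
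By both lemmas, it earns at least as much as every feasible policy.

There are at most $2|\calN|n^{L+1}$ nodes.
The LP can therefore be written down and solved exactly in time polynomial in $N$, $n^L$ and the time needed to list $\calN$.
In case (a), $L=O(H^2/\delta^2)$ because $\delta\le1$.
In case (b), $L=1$ and $|\calN|\le(6H^2/\delta+1)^d\le(2H/\delta)^{3d}$.
In case (c), $L$ is constant.
This gives the three time bounds.

To compute $\pi(h)$, follow $h$ step by step and maintain, for each memory state, its joint probability with the prefix read so far.
At the end, normalize these numbers and average the corresponding action distributions.
If they are all zero, $h$ is unreachable and we return a fixed distribution.
Write all probabilities of the controller and the MDP over a common denominator.
Its bit length is polynomial in the time bound, and each step lengthens the maintained numbers by a polynomial number of bits.
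The total time is thus polynomial in the time bound and the length of $h$.
\end{proof}

\end{document}
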